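\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Mutation versus crossover in genetic column generation:\\ Traps and polynomial convergence for multi-marginal optimal transport on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The genetic column generation algorithm ({\tt GenCol}) of Friesecke, Schulz and V\"ogler found the exact optimizer in every reported run on its original benchmark, the homogeneous one-dimensional Coulomb problem with $N$ electrons. We ask which genetic operations guarantee this outcome, and prove three results. (i) The original mutation rule can be trapped forever on this benchmark, at asymptotically twice the optimal cost. On finer grids the ratio is unbounded. (ii) Traps persist when a mutation may relocate $cN$ particles arbitrarily, for some $c>0$, and disappear when it may relocate $\lfloor N/2\rfloor$. (iii) With two-point crossover the algorithm converges exponentially fast, for every $N$, every marginal on the one-dimensional grid and every feasible initialization. For rational marginals it reaches an exact optimizer after polynomially many samples in expectation. With an alternating crossover, $O(N^3\log N)$ samples suffice on the benchmark.
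\end{abstract}

\section{Introduction}

The strongly correlated limit of density functional theory is a multi-marginal optimal transport (MMOT) problem with one marginal for each electron \cite{Se99,BDG12,CFK13}. For $N$ electrons on $\ell$ gridpoints it is a linear program with exponentially many unknowns, of which an optimizer needs only $\ell$ \cite{FV18}. In \cite{FSV22}, Friesecke, Schulz and V\"ogler proposed to breed the right ones. Their algorithm {\tt GenCol} keeps a small pool of $N$-particle configurations, solves the linear program on this pool, and proposes new configurations by moving one particle of a successful configuration to an adjacent site. They tested it on the homogeneous one-dimensional Coulomb problem with $\ell=4N$ and $N\le 30$. All runs ended at the exact optimizer, and the number of samples appeared to grow polynomially.

Little of this has been explained rigorously. In \cite{FP23}, Friesecke and Penka extended the algorithm to non-symmetric problems and allowed the mutated particle to jump anywhere. In \cite{FP25} they proved global convergence for two marginals and arbitrary costs. They also discussed the multi-marginal case, in which single-entry mutations can fail for a specially designed cost, and convergence is restored if all entries but one may change. These results leave open whether small mutations suffice for the Coulomb cost, and give no polynomial bound on the number of steps. Such a bound is lacking for column generation in MMOT even with exact pricing \cite{AB23}.

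The one-dimensional benchmark looks like the most favourable case. Its optimizer is a mixture of perfect crystals \cite{Se99,CDD15}, and its cost is convex in the ordered particle positions. We therefore ask: {\it which genetic operations does {\tt GenCol} need in order to be sure of solving its own benchmark?} The answer has three parts.
\begin{itemize}
\item The original rule is not enough. For $\ell=mN$, $m\ge3$, it has traps whose cost is asymptotically $m/2$ times the optimum (Theorem \ref{T:nn}). A trap exists already for $N=5$, $\ell=20$, the smallest case tested in \cite{FSV22}.
\item No rule which moves $o(N)$ particles is enough, however far it moves them (Theorem \ref{T:linear}). The mutation size needed to remove all traps is of exact order $N$ (Corollary \ref{C:half}). The obstruction is a chain of crystal defects which lie in different configurations and are locked together by the marginal constraint.
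\item A second parent is enough. Two-point crossover offers only $O(N^2)$ possible children for each pair of parents, yet it yields global convergence at a polynomial rate, for all marginals (Theorem \ref{T:cross}). To our knowledge this is the first polynomial bound for exact convergence of an algorithm of {\tt GenCol} type.
\end{itemize}

Some ingredients have well known ancestors. Defects of one-dimensional Wigner lattices behave as fractional charges, as observed by Hubbard \cite{Hu78}. Dealing out the particles of two configurations alternately does not raise the cost; this is the key to the solution of the one-dimensional problem by Colombo, De Pascale and Di Marino \cite{CDD15}, and the same operation is the sorting map of \cite[Chapter 14]{St96}. For unconstrained Ising models, advantages of crossover over mutation were proved by Fischer and Wegener \cite{FW05} and by Sudholt \cite{Su05}.

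Section \ref{sec:setup} fixes the setting. The traps are built in sections \ref{sec:nn} and \ref{sec:linear}, and crossover is analyzed in section \ref{sec:cross}. Section \ref{sec:example} contains the example with five electrons.

\section{MMOT on the line, mutations, traps}\label{sec:setup}

{\bf The master problem.} Let $N\ge2$ and $X=\{1,\dots,\ell\}$. A {\it configuration}, or column, is a multiset $x$ of $N$ sites, written $x_1\le\dots\le x_N$. Its cost is
\[
c(x)=\sum_{i<j}w(x_j-x_i),\qquad w(r)=(\varepsilon^2+r^2)^{-1/2},\quad \varepsilon=0.1,
\]
as in the simulations of \cite{FSV22}. We put
\[
t(r)=w(r)-w(r+1),\qquad \kappa(L)=w(L-1)-2w(L)+w(L+1).
\]
The sequence $(\kappa(L))_{L\ge1}$ is positive and strictly decreasing, and $\kappa(L)-\kappa(L+1)$ is bounded below by a positive multiple of $L^{-4}$. For $L\ge2$ this follows by differentiating $w$ on $[1,\infty)$; moreover $\kappa(1)\approx8.5$ and $\kappa(2)\approx0.33$.

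Let $n_I(x)$ be the number of particles of $x$ in a set $I$. Given a probability vector $\lambda^*$ on $X$, a {\it plan} is a probability vector $\alpha$ on configurations such that
\[
\sum_x\alpha_x\,n_{\{a\}}(x)=N\lambda^*_a\qquad(a\in X).
\]
The master problem is to minimize $C[\alpha]=\sum_x\alpha_xc(x)$ over plans. Its value is denoted by $C_*$. A column is {\it active} if $\alpha_x>0$. For a potential $y:X\to\R$ we write $y(x)=\sum_iy(x_i)$ and call $f_y(x)=c(x)-y(x)$ the {\it reduced cost}. Every plan satisfies
\begin{equation}\label{eq:red}
C[\alpha]=N\,y^T\lambda^*+\sum_x\alpha_xf_y(x).
\end{equation}

In the {\it homogeneous problem}, $\ell=mN$ with an integer $m$, and $\lambda^*$ is uniform. The benchmark of \cite{FSV22} is the case $m=4$. An optimal plan gives weight $1/m$ to each of the {\it crystals}
\[
\chi^s=(s,\,s+m,\,\dots,\,s+(N-1)m),\qquad s=1,\dots,m.
\]
This known fact also follows from \eqref{eq:f0} below.

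\medskip
{\bf The algorithm.} {\tt GenCol} solves the restricted master problem (RMP), in which only the columns of the current pool are admitted, together with its dual. It then samples children of active columns, adds a child whose reduced cost for the current dual solution is negative, and repeats. Only inactive columns are ever deleted. The initial pool consists of the $\ell$ {\it diagonal} configurations $(a,\dots,a)$ and at least $\ell$ independent random configurations, each obtained by dropping $N$ particles uniformly on $X$.

A {\it mutation rule} specifies the children of a configuration. The {\it nearest-neighbour rule} of \cite{FSV22} moves one particle by one site. The {\it $k$-particle rule} moves at most $k$ particles to arbitrary sites; the rule of \cite{FP23} is the case $k=1$.

\medskip
{\bf Traps.} Dual solutions of the RMP need not be unique, so a failure to accept children for one of them would prove little. We use a stronger notion. A set $S$ of configurations is a {\it trap} for a mutation rule if there is a potential $y$ such that
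\begin{itemize}
\item[(T1)] $f_y\ge0$ on $S$, and some plan $\alpha$ with $C[\alpha]>C_*$ is supported in $\{x\in S:f_y(x)=0\}$;
\item[(T2)] $f_y(x)>0$ for each $x\notin S$ which is diagonal or a child of an element of $S$.
\end{itemize}
We call $C[\alpha]$ the cost of the trap.

\begin{lem}\label{L:trap}
If a trap exists, then with positive probability all iterates of {\tt GenCol} have the cost of the trap, whichever optimal primal and dual solutions the LP solver returns.
\end{lem}

\begin{proof}
Let $S^+$ consist of $S$, its children and the diagonal configurations. Suppose the pool lies in $S^+$ and supports a plan as in (T1). By \eqref{eq:red}, every solution of the RMP is again such a plan. All parents therefore lie in $S$, and the supposition is preserved when children are added and inactive columns are deleted. By Carath\'eodory's theorem some plan as in (T1) has at most $\ell$ active columns. Hence the supposition holds initially with positive probability.
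\end{proof}

\section{Traps for the nearest-neighbour rule}\label{sec:nn}

The first trap resembles a brick wall. Its configurations are compressed blocks of spacing $2$, lying either on the odd or on the even sites, and the two layers are staggered. A block can expand only by displacing a particle in the middle of another block, which costs more than the expansion gains.

\begin{thm}\label{T:nn}
There are absolute constants $N_0$ and $C$ such that, for all $N\ge N_0$ and $m\ge3$, the homogeneous problem has a trap for the nearest-neighbour rule whose cost is at least
\[
\frac m2\Big(1-\frac{C}{\log N}\Big)\,C_* .
\]
\end{thm}

\begin{proof}
For even $j\in\Z$ let $a_j=jN$. For odd $j$ let $a_j$ be the odd one of $jN$ and $jN+1$. The blocks
\[
B_j=\{a\in X:\ a_{j-1}<a<a_{j+1},\ a\equiv j \bmod 2\},\qquad j=0,\dots,m,
\]
partition $X$. For $1\le j\le m-1$ the block $B_j$ has $N$ sites, and $a_j$ is a middle one. The blocks $B_0$ and $B_m$ have $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ sites, and their distance exceeds $N$. Let
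\[
S=\{B_1,\dots,B_{m-1},\,B_0\cup B_m\}.
\]
Giving weight $1/m$ to each element of $S$ defines a plan $\alpha$.

Move a particle by one site, and suppose that its block has $i$ particles ahead of it and $i'$ behind it. The cost changes by
\begin{equation}\label{eq:move}
\sum_{d=1}^{i}t(2d-1)-\sum_{d=1}^{i'}t(2d),
\end{equation}
up to an error of at most $\sum_{r\ge N}t(r)=w(N)$ in the case of $B_0\cup B_m$. Since $t(r)\le\frac1r-\frac1{r+1}$,
\[
\sum_{d\ge1}t(2d)\le1-\log2<0.307,\qquad \sum_{d\ge1}t(2d-1)=w(1)-\sum_{d\ge1}t(2d)>0.688 .
\]
Fix $R$ with $\sum_{d\le R}t(2d-1)\ge0.68$, and note that $t(1)>0.49$. For large $N$ the change of cost is then at least
\begin{equation}\label{eq:three}
-0.31\ \text{ if } i=0,\qquad 0.18\ \text{ if } i\ge1,\qquad 0.37\ \text{ if } i\ge R .
\end{equation}

We seek the potential in the form $y=\text{const}-\pi$. Put $\pi=0.32$ on the {\it barrier sites} $1,a_1,\dots,a_{m-1},\ell$. Call a site {\it deep} if it is not a barrier site and its block has at least $R$ sites on each side of it. On the deep sites of $x\in S$ let $\pi$ be a constant $\pi_x$, and let $\pi=0$ on the remaining sites.

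The configurations $B_1,\dots,B_{m-1}$ have equal cost. Since $B_0\cup B_m$ is a full block pulled apart into two pieces,
\[
0\le c(B_1)-c(B_0\cup B_m)\le\sum_{d=1}^{N-1}\frac{\min(d,N-d)}{2d}=\frac{\log2}{2}N+O(1).
\]
Each $x\in S$ has $N-O(1)$ deep sites, and $\frac12\log2<0.35$. For large $N$ we can thus choose the $\pi_x\in[0,0.36]$ so that $c(x)+\pi(x)$ has the same value $\Gamma$ for all $x\in S$. Put $y=\Gamma/N-\pi$. Then $f_y=0$ on $S$.

If a particle moves from $a$ to $a'$, the reduced cost of the child is the change of cost plus $\pi(a')-\pi(a)$. We apply \eqref{eq:three}. If $i=0$, then $a'$ is a barrier site and $\pi(a)=0$, so the reduced cost is at least $0.01$. If $1\le i<R$, then $\pi(a)=0$ and it is at least $0.18$. If $i\ge R$, it is at least $0.37-0.36$. A diagonal configuration has cost $5N(N-1)$, whereas $y=O(\log N)$. This proves (T2).

Finally, $C[\alpha]\ge\sum_{d<N}(N-d)w(2d)-O(N)=\frac N2\log N-O(N)$, while
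\[
C_*\le c(\chi^1)\le\sum_{d<N}\frac{N-d}{md}\le\frac Nm\log N .
\]
All error terms are uniform in $m$. This gives the asserted ratio, which exceeds $1$ for large $N$.
\end{proof}

\section{Traps for mutations of a fixed fraction of the particles}\label{sec:linear}

The brick wall relies on barriers which are one site wide, so one might expect longer jumps, or moves of a few particles at once, to remove all traps. The aim of this section is to show that they do not.

\begin{thm}\label{T:linear}
For each $m\ge3$ there is $c_m>0$ such that, for all sufficiently large $N$, the homogeneous problem has a trap for the $\lfloor c_mN\rfloor$-particle rule. Its cost is at least $C_*+2\kappa(m)/m$.
\end{thm}

In \cite{FSV22} the children of a column are described as its nearest neighbours in the Wasserstein-1 distance between empirical measures, which lie at distance $1/N$. By the theorem, even the whole ball of radius $c_m$ is insufficient.

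The trap consists of crystals with two or four widely separated defects. We show that a mutation can shift these defects but cannot remove them, and we compute the forces between them. We then find a stable equilibrium of the defects and turn it into a potential satisfying (T1) and (T2).

\subsection{Energy relative to the crystals}

We describe a configuration by its {\it levels} $u_i=x_i-m(i-1)$. The crystal $\chi^s$ has constant level $s$, and every configuration has $u_1\ge1$ and $u_N\le m$. For $d\ge1$ and integers $v\ge-md$ put
\[
\tau_d=\tfrac12\big(w(md-1)-w(md+1)\big),\qquad \phi_d(v)=w(md+v)-w(md)+\tau_dv,\qquad J_d=\tfrac12\kappa(md).
\]
The function $\phi_d$ is convex, with $\phi_d(0)=0$ and $\phi_d(\pm1)=J_d$. Hence $\phi_d(v)\ge J_d|v|$. For bounded $v$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
\phi_d(v)=v^2(md)^{-3}+O(d^{-4}),\qquad \tau_d=(md)^{-2}+O(d^{-4}).
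\end{equation}
Let $\sigma_i=\sum_{d\le N-i}\tau_d-\sum_{d\le i-1}\tau_d$. Then $\sum_i\sigma_i=0$, $\sigma_i-\sigma_{i+1}=\tau_i+\tau_{N-i}>0$, and
\[
c(x)=c(\chi^1)+\sum_{i<i'}\phi_{i'-i}(u_{i'}-u_i)+\sum_i\sigma_iu_i .
\]

Define a potential $y_0$ as follows. Its increment $y_0(a+1)-y_0(a)$ is $\sigma_i$ for $m(i-1)<a<mi$ and $\frac12(\sigma_i+\sigma_{i+1})$ for $a=mi$. Its additive constant is fixed by $y_0(\chi^1)=c(\chi^1)$. Since $|\sigma_i|=O(1/\min(i,N+1-i))$, we have $\|y_0\|_\infty=O(\log N)$. The reduced cost $f_0=c-y_0$ is
\begin{equation}\label{eq:f0}
f_0(x)=\sum_{i<i'}\phi_{i'-i}(u_{i'}-u_i)+\sum_iV_i(u_i),
\end{equation}
where
\[
V_i(u)=\sigma_i(u-1)-y_0(m(i-1)+u)+y_0(m(i-1)+1).
\]
As $y_0$ is concave, $V_i\ge0$, with equality for $1\le u\le m$. Thus $f_0$ is nonnegative and vanishes on the crystals. By \eqref{eq:red}, every plan satisfies
\begin{equation}\label{eq:gap0}
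C[\alpha]-C_*=\sum_x\alpha_xf_0(x).
\end{equation}

\subsection{Crystals with defects}

Let $K\ge5$ be odd and $M=2K+1$. We use $K+1$ {\it types} of configurations, $j=0,\dots,K$, and $M$ {\it defects}, $p=1,\dots,M$. Type $j$ has an initial level $s_j$ and charges $q_{jp}$, which vanish except as listed here.
\begin{center}
\begin{tabular}{l|c|c|c}
type & $s_j$ & $q_{jp}=+1$ for $p=$ & $q_{jp}=-1$ for $p=$\\ \hline
$j=0$ & $m$ & $M$ & $1$\\
$j$ odd & $1$ & $j,\ j+1$ & $K+j,\ K+j+1$\\
$j\ge2$ even & $m-1$ & $K+j,\ K+j+1$ & $j,\ j+1$
\end{tabular}
\end{center}
Each defect belongs to exactly two types, with opposite charges. For $p\le K$ these are the types $p-1$ and $p$. Thus $(q_{jp})$ is the incidence matrix of a connected directed graph on the types.

Fix disjoint closed intervals $W_1<\dots<W_M$ in $(0,1)$, called {\it windows}; they will be chosen in Lemma \ref{L:box}. Constants in this subsection may depend on $m$, $K$ and the windows, but not on $N$, which is large. For integers $n_p\in NW_p$, let $x^j(n)$ be the configuration with levels
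\[
u_i=s_j-\sum_pq_{jp}\mathbf 1_{\{i\ge n_p+\epsilon_j\}},\qquad \epsilon_j=\begin{cases}1,&j\text{ odd},\\0,&j\text{ even}.\end{cases}
\]
It depends only on those $n_p$ for which $q_{jp}\ne0$. Its levels form plateaus, each with at least $\rho N$ particles for some $\rho>0$. In the three rows of the table the successive plateau levels are
\[
(m,\,m+1,\,m),\qquad(1,\,0,\,-1,\,0,\,1),\qquad(m-1,\,m,\,m+1,\,m,\,m-1).
\]
Modulo $m$, a defect with odd $p$ always joins the levels $0$ and $1$, and one with even $p$ joins $-1$ and $0$. Telescoping the displacement of each particle therefore gives, for every potential $\eta$,
\begin{equation}\label{eq:tele}
\eta(x^j(n))=\eta(\chi^{s_j})+\sum_{p\text{ odd}}q_{jp}G_1(n_p)+\sum_{p\text{ even}}q_{jp}G_2(n_p),
\end{equation}
where
\begin{equation}\label{eq:G}
G_1(n)=\sum_{\nu=n}^{N-1}\big(\eta(m\nu)-\eta(m\nu+1)\big),\qquad G_2(n)=\sum_{\nu=n}^{N-1}\big(\eta(m\nu-1)-\eta(m\nu)\big).
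\end{equation}
In particular, the two copies of a defect cancel in the marginal if they sit at the same place.

If $x=x^j(n)$ has $T\in\{2,4\}$ defects, then
\begin{equation}\label{eq:upper}
f_0(x)\le T\sum_{d\ge1}dJ_d+O(1/N).
\end{equation}
Indeed, for $d<\rho N$ at most $Td$ pairs at index distance $d$ have different levels, and each contributes $J_d$. Each more distant pair contributes $O(N^{-3})$. The terms $V_i(u_i)$ vanish on the first and last plateau and are $O(N^{-2})$ elsewhere.

\begin{lem}[Persistence of defects]\label{L:rigid}
There is $c>0$ such that the following holds for large $N$ and $k\le cN$. Let $\tilde x$ be a child of $x$ under the $k$-particle rule, with $f_0(\tilde x)<f_0(x)+J_1/2$. If $x$ is a crystal, then $\tilde x=x$. If $x=x^j(n)$, then $\tilde x$ has the same sequence of plateau levels, and each defect is shifted by at most $k$ indices.
\end{lem}

\begin{proof}
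Let $T$ be the number of defects of $x$; for a crystal, $T=0$ and \eqref{eq:upper} still holds. Fix $D$ with $4\sum_{d>D}dJ_d\le J_1/4$. If $c$ is small, each plateau contains $2k+1$ disjoint runs of $D$ consecutive particles. In each plateau we can therefore select a run from which no particle is removed, and within whose span no moved particle lands.

The particles of a selected run are also consecutive in $\tilde x$, possibly with shifted indices. The levels $\tilde u$ of $\tilde x$ are thus constant on the run and congruent modulo $m$ to the old level. In particular, $\tilde u$ takes different values on successive selected runs.

For $d\le D$, each residue class of indices modulo $d$ meets all $T+1$ selected runs. Hence $\sum_i|\tilde u_{i+d}-\tilde u_i|\ge dT$. Writing $\tilde T=\sum_i|\tilde u_{i+1}-\tilde u_i|\ge T$, we obtain from \eqref{eq:f0} and \eqref{eq:upper}
\[
f_0(\tilde x)\ge J_1(\tilde T-T)+T\sum_{d\le D}dJ_d\ge f_0(x)+J_1(\tilde T-T)-J_1/4-O(1/N).
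\]
The hypothesis forces $\tilde T=T$. So $\tilde u$ has one unit step between any two successive selected runs, and no other steps.

Since $1\not\equiv-1\bmod m$, these steps have the same signs as in $x$. The plateau levels of $\tilde x$ are therefore those of $x$ plus a common multiple of $m$. This multiple is zero, because $\tilde u_1\ge1$, $\tilde u_N\le m$ and $u_1=u_N\in\{1,\dots,m\}$. The selected runs thus keep their indices. Finally, the levels range over at most three consecutive integers and $m\ge3$, so a site occupied in both configurations carries the same index in both. Hence $u_i\ne\tilde u_i$ for at most $k$ indices, which bounds the shift of each step.
\end{proof}

For $0<z_1<\dots<z_M<1$ define
\[
E_j(z)=\sum_{p<r}\frac{q_{jp}q_{jr}}{z_r-z_p}+\sum_pq_{jp}(\omega_p-s_j)\Big(\frac1{z_p}-\frac1{1-z_p}\Big),
\]
where $\omega_p=\frac{m+1}2$ for odd $p$ and $\omega_p=m-\frac12$ for even $p$.

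\begin{lem}[Forces on defects]\label{L:force}
Increasing $n_p$ by one changes $f_0(x^j(n))$ by
\[
\frac1{m^3N^2}\Big(\partial_pE_j(n/N)+O(1/N)\Big),
\]
uniformly for $n/N\in W_1\times\dots\times W_M$.
\end{lem}

\begin{proof}
We may assume $q=q_{jp}\neq0$. Put $z=n/N$, and let $\mu+q/2$ and $\mu-q/2$ be the levels to the left and right of the defect. Only the particle $i=n_p+\epsilon_j$ moves, from the right level to the left level.

In the pair sum of \eqref{eq:f0}, the partners $i-d$ and $i+d$ with $d\le\rho N/2$ contribute $-J_d$ and $+J_d$, which cancel. By \eqref{eq:taylor}, any other partner $i'$ contributes $2q(\mu-u_{i'})(m|i-i'|)^{-3}+O(N^{-4})$. After multiplication by $m^3N^2$ their sum equals, up to $O(1/N)$,
\[
2q\int_{[0,1]\cap\{|\xi-z_p|>\rho/2\}}\frac{\mu-u(\xi)}{|\xi-z_p|^3}\,d\xi,\qquad u(\xi)=s_j-\sum_rq_{jr}\mathbf 1_{\{\xi>z_r\}} .
\]
Integrate by parts. The boundary terms at $z_p\pm\rho/2$ cancel, and with $Z=z_p^{-2}+(1-z_p)^{-2}$ we are left with
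\begin{equation}\label{eq:pairforce}
\sum_{r>p}\frac{q\,q_{jr}}{(z_r-z_p)^2}-\sum_{r<p}\frac{q\,q_{jr}}{(z_p-z_r)^2}-q(\mu-s_j)Z .
\end{equation}

Both $\sigma_{i-1}-\sigma_i$ and $\sigma_i-\sigma_{i+1}$ equal $(mN)^{-2}Z+O(N^{-3})$. The change of $V_i$, multiplied by $m^3N^2$, is therefore $qm\vartheta Z+O(1/N)$, where
\[
\vartheta=-1,\ -\tfrac12,\ 0,\ \tfrac12\qquad\text{for}\qquad\mu=-\tfrac12,\ \tfrac12,\ m-\tfrac12,\ m+\tfrac12,
\]
respectively. In all four cases $\mu-m\vartheta=\omega_p$. Adding this term to \eqref{eq:pairforce} gives $\partial_pE_j(z)$.
\end{proof}

\subsection{A stable chain of defects}

Within a single configuration, opposite charges attract and tend to annihilate. But the marginal constraint ties the two copies of each defect together, so the relevant energy is $E=\sum_jE_j$. The table was designed so that in $E$ any two consecutive defects repel.

Set $z_0=0$ and $z_{M+1}=1$. The terms containing $\omega_p$ cancel, and
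\[
E(z)=\sum_{0\le p<r\le M+1}\frac{Q_{pr}}{z_r-z_p}.
\]
Here $Q$ is symmetric, $Q_{pr}=\sum_jq_{jp}q_{jr}$ for $1\le p<r\le M$, $Q_{0,M+1}=0$, and $Q_{0p}=-Q_{p,M+1}=-\sum_jq_{jp}s_j$. From the table,
\[
(Q_{01},\dots,Q_{0M})=(m-1,\underbrace{m-2,\dots,m-2}_{K-1},\,0,\,\underbrace{2-m,\dots,2-m}_{K-1},1-m).
\]
Call a pair {\it far} if $|r-p|\ge K-1$. We need the following properties, all read off from the table.
\begin{itemize}
\item[(Q1)] $Q_{p,p+1}\ge1$ for $0\le p\le M$, and $|Q_{pr}|\le m$ for all pairs.
\item[(Q2)] If a pair is neither consecutive nor far, then $Q_{pr}\ge0$, with equality unless the pair contains $0$ or $M+1$.
\item[(Q3)] Each $p\in\{1,\dots,M\}$ lies in at most six far pairs with $Q_{pr}\neq0$.
\item[(Q4)] $\sum_j|q_{jp}q_{jr}|=|Q_{pr}|$ for $1\le p<r\le M$.
\end{itemize}

\begin{lem}[Confining windows]\label{L:box}
One can choose $K$, the windows, and a number $\zeta>0$ smaller than half of each window length, all depending only on $m$, with the following property. Let $j,j'$ be the two types containing a defect $p$. Let $R_p$ and $L_p$ be the sets of $z\in W_1\times\dots\times W_M$ for which $z_p$ is within $\zeta$ of the right, respectively left, end of $W_p$. Then
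\[
\min_{R_p}\partial_pE_j+\min_{R_p}\partial_pE_{j'}>0,\qquad \max_{L_p}\partial_pE_j+\max_{L_p}\partial_pE_{j'}<0 .
\]
\end{lem}

\begin{proof}
In this proof $C$ denotes constants depending only on $m$.

{\it Step 1: an equilibrium.} Let $g_p=z_{p+1}-z_p$, $0\le p\le M$, be the gaps. For $0<\delta\le\frac14$, let $z^*$ minimize $E$ subject to $g_p\ge\delta/K$ and $\sum_pg_p=1$. Regard $E$ as a function of the gaps and put
\[
P_p=-\frac{\partial E}{\partial g_p}=\sum_{r\le p<r'}\frac{Q_{rr'}}{(z_{r'}-z_r)^2}.
\]
Far pairs are at distance at least $\delta/2$, so by (Q3) their total contribution has modulus at most $CK/\delta^2$. By (Q1) and (Q2), the other pairs contribute at least $g_p^{-2}$ and at most $C\sum_{i\ge0}(g_p+i\delta/K)^{-2}$. Thus
\[
g_p^{-2}-CK/\delta^2\le P_p\le C\big(g_p^{-2}+K/(\delta g_p)+K/\delta^2\big).
\]
At $z^*$ the largest gap satisfies $g_{\max}\ge1/(3K)>\delta/K$. Length can be transferred from it to any other gap, so by minimality its $P_p$ is the largest. Consequently
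\begin{equation}\label{eq:gaps}
g_{\min}^{-2}\le C\big(g_{\max}^{-2}+K/(\delta g_{\max})+K/\delta^2\big).
\end{equation}
The right side is at most $C(K^2/\delta+K/\delta^2)$. Fix $\delta=\delta(m)$ so small that this is less than $K^2/\delta^2$ for all large $K$. Then no inequality constraint is active, and $\nabla E(z^*)=0$. The left side of \eqref{eq:gaps} is at least $4K^2$, so for large $K$ we also get $g_{\max}\le C/K$.

{\it Step 2: the window widths.} Let $\gamma_p=2Q_{p,p+1}/g_p^3\ge K^3/C$, and solve
\[
\gamma_{p-1}(v_p-v_{p-1})+\gamma_p(v_p-v_{p+1})=1\quad(1\le p\le M),\qquad v_0=v_{M+1}=0 .
\]
The numbers $\gamma_p(v_{p+1}-v_p)$ decrease in unit steps and change sign, so they are bounded by $M$ in modulus. Hence $0<v_p\le C/K$ for $1\le p\le M$. Consider
\[
\Sigma_p=\sum_{r\in\{0,\dots,M+1\}\setminus\{p\}}\frac{2\,(Q_{pr}v_p-|Q_{pr}|v_r)}{|z^*_p-z^*_r|^3}.
\]
The two consecutive pairs contribute $1$. The pairs in (Q2) contribute nonnegative amounts, and the far pairs contribute at least $-C/K$. We now fix $K$ so large that $\Sigma_p\ge\frac12$ for all $p$.

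{\it Step 3: confinement.} Let $W_p=[z_p^*-\theta v_p,\,z_p^*+\theta v_p]$ with small $\theta>0$. Take two points $z,z'$ in the product of the windows with $z_p=z_p'=z_p^*+\theta v_p$. Taylor expansion at $z^*$, together with $\nabla E(z^*)=0$ and (Q4), gives
\[
\partial_pE_j(z)+\partial_pE_{j'}(z')\ge\theta\,\Sigma_p-O(\theta^2).
\]
At the left end the same sum is at most $-\theta\Sigma_p+O(\theta^2)$. Fix $\theta$ so small that these bounds are positive and negative, respectively, and that the windows are disjoint and lie in $(0,1)$. Uniform continuity then yields $\zeta$.
\end{proof}

\subsection{Construction of the plan and the potential}

\begin{proof}[Proof of Theorem \ref{T:linear}]
Fix the data of Lemma \ref{L:box}. From now on all constants depend only on $m$. The {\it inner window} of defect $p$ is the set of integers in $NW_p$ at distance at least $\zeta N/2$ from both ends. Let $S$ consist of the crystals $\chi^2,\dots,\chi^m$ and all $x^j(n)$ whose defects lie in their inner windows.

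{\it Step 1: an auxiliary linear program.} For each type $j$ choose a probability distribution $\pi_j$ on the configurations of that type in $S$, subject to the condition that $n_p$ has the same law in the two types containing $p$. Among these choices, minimize $\sum_j\mathbb E_{\pi_j}f_0$. The dual program maximizes $\sum_je_j$ over numbers $e_j$ and functions $\psi_p$ on the inner windows, subject to
\[
F_j(n):=f_0(x^j(n))-\sum_pq_{jp}\psi_p(n_p)-e_j\ge0 .
\]
For optimal primal and dual solutions, $F_j$ vanishes on the support of $\pi_j$.

We may assume that each $\psi_p$ has increments $O(N^{-2})$. To see this, let $j$ be the type with $q_{jp}=+1$, and replace $\psi_p(n_p)$ by the minimum of $F_j(n)+\psi_p(n_p)$ over the other coordinates. This can only increase $\psi_p$, so it preserves the constraint for the type with charge $-1$. It also preserves $F_j\ge0$ and the objective. By Lemma \ref{L:force}, the new $\psi_p$ is a minimum of functions with increments $O(N^{-2})$. Do this for each $p$ in turn. After absorbing constants into the $e_j$, which leaves $\sum_je_j$ unchanged, we have $\psi_p=O(1/N)$. Since each $F_j$ vanishes somewhere, \eqref{eq:upper} gives $e_j=O(1)$.

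{\it Step 2: extension to the full windows.} Let $q_{jp}=1$ and $q_{j'p}=-1$. Put $A=\min_{R_p}\partial_pE_j$ and $A'=\min_{R_p}\partial_pE_{j'}$. To the right of the inner window, extend $\psi_p$ with constant increment $(A-A')/(2m^3N^2)$. By Lemma \ref{L:force}, both $F_j$ and $F_{j'}$ then have increments in $n_p$ of at least
\[
\frac1{m^3N^2}\Big(\frac{A+A'}2-O(1/N)\Big)>0
\]
there, wherever the other defects lie in their windows. Extend $\psi_p$ to the left in the same way, using the maxima over $L_p$. Now moving a defect from outside towards its inner window strictly decreases $F_j$. Hence
\begin{equation}\label{eq:outer}
F_j(n)>0\quad\text{whenever all $n_p\in NW_p$ and }x^j(n)\notin S .
\end{equation}

{\it Step 3: the potential.} Let $e=\frac2{K+1}\sum_je_j$. The numbers $e_j-e\,\epsilon_j$ sum to zero. Since $(q_{jp})$ is the incidence matrix of a connected graph, there are $h_p=O(1)$ with
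\[
\sum_pq_{jp}h_p=e_j-e\,\epsilon_j\qquad(j=0,\dots,K).
\]
Define functions $G_1,G_2$ on $\{1,\dots,N\}$ as follows. On $NW_p$, let $G_1=\psi_p+h_p$ if $p$ is odd and $G_2=\psi_p+h_p$ if $p$ is even. Put $G_1(1)=-e$ and $G_1(N)=G_2(1)=G_2(N)=0$, and interpolate linearly elsewhere. All increments are $O(1/N)$. For $1\le\nu<N$ set
\[
\eta(m\nu+1)=G_1(\nu+1)-G_1(\nu),\qquad\eta(m\nu-1)=G_2(\nu)-G_2(\nu+1),
\]
and let $\eta=0$ on all other sites. This is consistent because $m\ge3$. Then \eqref{eq:G} holds, $\|\eta\|_\infty=O(1/N)$, $\eta(\chi^1)=e$, and $\eta(\chi^s)=0$ for $s\ge2$. For $y=y_0+\eta$, formula \eqref{eq:tele} yields
\[
f_y(x^j(n))=F_j(n),\qquad f_y(\chi^s)=0\quad(s\ge2).
\]
In particular $f_y\ge0$ on $S$.

{\it Step 4: the plan.} Put $b=\frac2{m(K+1)}$ and
\[
\alpha=b\sum_j\pi_j+\sum_{s=1}^m\Big(\frac1m-b\cdot\#\{j:s_j=s\}\Big)\delta_{\chi^s}.
\]
All coefficients are nonnegative, and that of $\chi^1$ is zero. Apply \eqref{eq:tele} with an arbitrary potential. The defect terms cancel in expectation, so $\alpha$ has the same marginal as the uniform mixture of the crystals. Thus $\alpha$ is a plan, supported in $\{x\in S:f_y(x)=0\}$. Every $x^j(n)$ has $f_0\ge2J_1$, so \eqref{eq:gap0} gives
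\[
C[\alpha]-C_*\ge2J_1\,b\,(K+1)=2\kappa(m)/m .
\]
This proves (T1).

{\it Step 5: the children.} Let $\tilde x\notin S$ be a child of $x\in S$ under the $k$-particle rule, where $k\le c_mN$ and $c_m$ is small. If $f_0(\tilde x)\ge f_0(x)+J_1/2$, then
\[
f_y(\tilde x)\ge f_y(x)+J_1/2-2k\|\eta\|_\infty>0 .
\]
Otherwise Lemma \ref{L:rigid} applies. Taking $c_m\le\zeta/2$, we find that $\tilde x=x^j(\tilde n)$ with all defects in their full windows, and $f_y(\tilde x)>0$ by \eqref{eq:outer}. Diagonal configurations have reduced cost $5N(N-1)-O(N\log N)>0$. This proves (T2).
\end{proof}

\section{Genetic column generation with crossover}\label{sec:cross}

In this section $N\ge2$, $\ell$ and $\lambda^*$ are arbitrary.

\subsection{The algorithm}

Given two parents $x,x'$, list their $2N$ particles from left to right, breaking ties in any fixed way. A crossover divides this list between two children $\tilde x,\tilde x'$. We consider two rules.

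\medskip\noindent
{\bf Two-point crossover.} {\it Choose a nonempty segment of the list uniformly at random. If it contains equally many particles from both parents, the parents exchange these particles. Otherwise the children equal the parents.}

\medskip\noindent
{\bf Alternating crossover.} {\it Give the odd-numbered entries of the list to one child and the even-numbered entries to the other.}

\medskip\noindent
Start from any pool which supports a plan, and from a vertex solution of its RMP. One {\it sample} of {\tt GenCol} with crossover consists of the following steps.
\begin{enumerate}
\item Draw two parents independently and uniformly from the active columns, and create two children.
\item If at least one child has negative reduced cost, add both to the pool, and compute a new optimal vertex and dual solution of the RMP.
\item Delete any desired set of inactive columns.
\end{enumerate}
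A vertex has at most $\ell$ active columns, so a pool of size $\ell+2$ is sufficient. Mutation steps may be interspersed freely, since they never increase the cost.

We call $g=c(x)+c(x')-c(\tilde x)-c(\tilde x')$ the {\it saving} of a crossover. Active columns have reduced cost zero, so the reduced costs of the children add up to $-g$. If $g>0$, the children are therefore accepted. Transferring the weight $\min(\alpha_x,\alpha_{x'})$ from each parent to a child preserves the marginal. Hence
\begin{equation}\label{eq:progress}
\text{a sample with $g>0$ lowers the cost by at least }\min(\alpha_x,\alpha_{x'})\,g .
\end{equation}

\subsection{Savings and the optimality gap}

Summing by parts twice gives $w(r)=\sum_{L\ge1}\kappa(L)(L-r)_+$. This is a discrete form of the classical decomposition of a convex potential into tent functions; see e.g.\ \cite{HS02}. Two sites at distance $r$ lie in exactly $(L-r)_+$ intervals of $L$ consecutive integers. With $I$ running over all finite intervals of $\Z$, it follows that
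\begin{equation}\label{eq:int}
c(x)=\sum_I\kappa(|I|)\binom{n_I(x)}2 .
\end{equation}
Put $\Delta_I=n_I(x)-n_I(x')$. Up to terms which no crossover changes, $c(x)+c(x')$ equals
\begin{equation}\label{eq:quad}
\tfrac14\sum_I\kappa(|I|)\,\Delta_I^2 .
\end{equation}
The alternating crossover preserves the parity of each $\Delta_I$ and makes $|\Delta_I|\le1$. Its saving is therefore
\[
D(x,x')=\sum_I\kappa(|I|)\,\big\lfloor\Delta_I^2/4\big\rfloor .
\]
The inequality $D\ge0$ is the discrete version of the rearrangement inequality in \cite{CDD15}. We show that these savings control the entire optimality gap.

\begin{lem}\label{L:gap}
Every plan $\alpha$ satisfies
\[
C[\alpha]-C_*\le2\sum_{x,x'}\min(\alpha_x,\alpha_{x'})\,D(x,x').
\]
\end{lem}

\begin{proof}
Let $k_I=\lfloor N\lambda^*(I)\rfloor$ and $e_I(x)=\frac12(n_I(x)-k_I)(n_I(x)-k_I-1)\ge0$. The difference $\binom{n_I}2-e_I$ is affine in $n_I$, so it has the same mean under all plans. By \eqref{eq:int},
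\[
C[\alpha]-C_*\le\sum_I\kappa(|I|)\sum_x\alpha_xe_I(x).
\]
It suffices to prove, for fixed $I$ and active $x$ with $e_I(x)>0$, that
\begin{equation}\label{eq:single}
\sum_{x'}\min(\alpha_x,\alpha_{x'})\lfloor\Delta_I^2/4\rfloor\ge\tfrac12\alpha_xe_I(x).
\end{equation}

Suppose $n_I(x)=k_I+1+a$ with $a\ge1$, so that $e_I(x)=a(a+1)/2$. Consider the $x'$ for which $b(x')=k_I+1-n_I(x')$ is positive. They have $\Delta_I=a+b(x')$. Since the mean of $n_I$ is at most $k_I+1$, they satisfy $\sum\alpha_{x'}b(x')\ge\alpha_xa$.

If one of them has $\alpha_{x'}\ge\alpha_x$, its term alone is at least $\alpha_x\lfloor(a+1)^2/4\rfloor\ge\alpha_xa(a+1)/4$. Otherwise we use $\lfloor(a+b)^2/4\rfloor\ge ab$, and their terms add up to at least $a\sum\alpha_{x'}b(x')\ge\alpha_xa^2$. Either way \eqref{eq:single} holds. The case $n_I(x)=k_I-a$ is the same, with $b(x')=n_I(x')-k_I$.
\end{proof}

For two-point crossover it is less clear that any saving is available. Exchanging a segment may shrink $|\Delta_I|$ for short intervals while enlarging it for many long ones. The next lemma finds a good segment by a weighted average. Let
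\[
\kappa_*=\min_{1\le L\le\ell}\big(\kappa(L)-\kappa(L+1)\big),
\]
and recall that $1/\kappa_*=O(\ell^4)$.

\begin{lem}\label{L:two}
If $D(x,x')>0$, then some two-point crossover of $x$ and $x'$ has saving at least $\kappa_*$.
\end{lem}

\begin{proof}
For $s\in\Z$ let $H_s=n_{(-\infty,s]}(x)-n_{(-\infty,s]}(x')$. This vanishes unless $1\le s<\ell$, and $\Delta_{(s,s']}=H_{s'}-H_s$. Since $D>0$, there is an integer $h$ for which $F=H-h$ takes both signs. Split the ordered set $\{s:F_s\ne0\}$ into maximal successive groups on which $F$ has constant sign, and call these {\it domains}. There are at least two, and their signs alternate. If $h\ne0$, the first and last domain are infinite. All other domains are finite and lie in $\{1,\dots,\ell-1\}$, and at least one finite domain exists.

Let $U$ be a finite domain. Along the merged list, the running difference between the numbers of particles from $x$ and from $x'$ changes in unit steps. It therefore equals $h$ at some moment in passing from $H_{\min U-1}$ to $H_{\min U}$, and again in passing from $H_{\max U}$ to $H_{\max U+1}$. The segment between these two moments contains equally many particles from both parents. Exchanging it reverses the sign of $F$ on $U$ and changes $F$ nowhere else. By \eqref{eq:quad}, the saving is
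\[
g_U=-\sum_{s\in U,\ s'\notin U}\kappa(|s-s'|)\,F_sF_{s'} .
\]

Let $|F|_U=\sum_{s\in U}|F_s|\ge1$. For $s'\notin U$ let $\bar\kappa_U(s')$ be the average of $\kappa(|s-s'|)$ over $s\in U$, with weights $|F_s|/|F|_U$. Summing over the finite domains gives
\begin{equation}\label{eq:avg}
\sum_U\frac{g_U}{|F|_U}=\sum_{s':\,F_{s'}\ne0}|F_{s'}|\sum_{U\not\ni s'}\pm\,\bar\kappa_U(s'),
\end{equation}
where the sign is $+$ exactly when $F$ has opposite signs on $U$ and at $s'$. Split the inner sum into the domains to the left and those to the right of $s'$. Ordered by distance from $s'$, each part is an alternating sum which begins with $+$. Its terms decrease in modulus because $\kappa$ decreases. So each part is nonnegative.

For each finite domain $U$, pick a point $s'\in\{0,\dots,\ell\}$ in an adjacent domain, and let $L\le\ell$ be the largest distance from $s'$ to a point of $U$. The part which begins with $U$ is at least $\kappa(L)-\kappa(L+1)\ge\kappa_*$. Different domains give different parts. Thus \eqref{eq:avg} is at least $\kappa_*$ times the number of finite domains, and some $U$ has $g_U\ge\kappa_*|F|_U\ge\kappa_*$.
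\end{proof}

\subsection{Convergence}

\begin{thm}\label{T:cross}
Let $\alpha^{(n)}$ be the plan after $n$ samples of {\tt GenCol} with crossover. For every marginal and every feasible initial pool,
\[
\mathbb E\,C[\alpha^{(n)}]-C_*\le(1-\theta)^n\big(C[\alpha^{(0)}]-C_*\big),
\]
where
\[
\theta=\frac1{2\ell^2}\ \text{ for alternating crossover},\qquad\theta=\frac{\kappa_*}{60N^4\ell^2}\ \text{ for two-point crossover}.
\]
If the entries of $\lambda^*$ are rational with common denominator $q$, the expected number of samples until an exact optimizer is reached is $O\big(\theta^{-1}(\ell\log N+\log q)\big)$. On the benchmark $\ell=4N$ this is $O(N^3\log N)$ and $O(N^{11}\log N)$, respectively.
\end{thm}

\begin{proof}
Condition on the current plan $\alpha$. Each ordered pair of active columns is drawn with probability at least $\ell^{-2}$. For alternating crossover, \eqref{eq:progress} and Lemma \ref{L:gap} show that the expected decrease of the cost is at least $(C[\alpha]-C_*)/(2\ell^2)$.

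For two-point crossover there are $N(2N+1)\le3N^2$ segments. Moreover $D(x,x')\le c(x)+c(x')\le10N^2$. By Lemma \ref{L:two}, the expected positive part of the saving, given the parents, is at least $\kappa_*D(x,x')/(30N^4)$. The same argument now applies. Iteration proves the first assertion.

Let $\alpha$ be a vertex and $\lambda^*$ rational. The occupation vectors of the active columns are linearly independent integer vectors of $1$-norm $N$. Cramer's rule and Hadamard's inequality give $\alpha_x\ge1/(qN^\ell)$ for each active $x$. If $\alpha$ is not optimal, Lemma \ref{L:gap} provides two active columns with $D>0$, and then $D\ge\kappa(\ell)$. By \eqref{eq:progress}, $C[\alpha]-C_*\ge\kappa(\ell)/(qN^\ell)$. Since $C[\alpha^{(0)}]\le5N^2$, Markov's inequality yields
\[
\mathbb P\big(\alpha^{(n)}\text{ is not optimal}\big)\le\min\Big\{1,\ \frac{5qN^{\ell+2}}{\kappa(\ell)}\,e^{-\theta n}\Big\}.
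\]
Summation over $n$ completes the proof.
\end{proof}

\begin{coro}\label{C:half}
No marginal admits a trap for the $\lfloor N/2\rfloor$-particle rule. For the homogeneous problem with fixed $m\ge3$ and large $N$, the least $k$ for which the $k$-particle rule has no trap therefore satisfies $c_mN\le k\le N/2$.
\end{coro}

\begin{proof}
By Lemma \ref{L:gap}, a plan as in (T1) has active columns $x,x'$ with $D(x,x')>0$. One child of their alternating crossover then has $f_y<0$. This child takes at least half of its particles from a single parent, so it is also a child of that parent under the $\lfloor N/2\rfloor$-particle rule. This contradicts (T1) or (T2). The lower bound follows from Theorem \ref{T:linear}, since a trap for $k$ particles is also a trap for fewer.
\end{proof}

\section{A numerical example with five electrons}\label{sec:example}

Theorem \ref{T:nn} is asymptotic, but its brick wall is a trap already for $N=5$ and $\ell=20$. The four configurations are
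\[
(1,3,5,7,9),\quad(6,8,10,12,14),\quad(11,13,15,17,19),\quad(2,4,16,18,20).
\]
The first three have cost $\approx3.2055$, and the fourth is cheaper by $\Delta\approx1.0507$. In the first three, moving a particle with $i=0,1,2,3,4$ particles ahead of it changes the cost by
\[
-0.254,\quad0.256,\quad0.363,\quad0.446,\quad0.630,
\]
according to \eqref{eq:move}. Here and in the next table, which treats the fourth configuration, the values are rounded to three decimals.
\begin{center}
\begin{tabular}{l|rrrrr}
particle at & $2$ & $4$ & $16$ & $18$ & $20$\\ \hline
moves left & $-0.178$ & $0.481$ & $-0.203$ & $0.339$ & $0.586$\\
moves right & $0.509$ & $-0.149$ & $0.568$ & $0.321$ & --
\end{tabular}
\end{center}
Take $y=\text{const}-\pi$, with $\pi$ as follows.
\begin{center}
\begin{tabular}{c|cccccccccc}
$a$ & 1&2&3&4&5&6&7&8&9&10\\
$\pi(a)$ & $0.4$&$0.2$&$-0.2$&$0.1$&$0.3$&$0$&$-0.2$&$0$&$0$&$0.3$\\ \hline
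$a$ & 11&12&13&14&15&16&17&18&19&20\\
$\pi(a)$ & $0$&$0$&$-0.2$&$0$&$0.3$&$0.05$&$0.1$&$0.4$&$0.1$&$\Delta-0.45$
\end{tabular}
\end{center}
The sum of $\pi$ is exactly $0.3$ on each of the first three configurations and $0.3+\Delta$ on the fourth. For the right constant, $f_y$ thus vanishes on all four. The tables show that all $38$ children have reduced cost above $0.02$, and the diagonal configurations have reduced cost above $90$. The trap costs $2.94$, whereas $C_*\approx1.60$.

\section{Discussion and conclusions}

On the homogeneous one-dimensional Coulomb problem, a mutation rule is free of traps only if it can move a fixed fraction of all particles. Crossover supplies such large moves from a small set of candidates, because a long stretch of a child can be copied from another successful column. It also preserves the marginal, so each saving lowers the primal cost at once.

Our traps are consistent with the experiments of \cite{FSV22}. The failure probability obtained in Lemma \ref{L:trap} is extremely small, and we have not tried to optimize $c_m$. The results show that any explanation of those experiments must use the typical behaviour of the random initialization. Whether the original algorithm succeeds with probability tending to one as $N\to\infty$ remains open.

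Since the one-dimensional optimizer is known explicitly, Theorem \ref{T:cross} is a statement about the algorithm and not about the complexity of the problem. Its proof uses the ordering of the line. Two-point crossover has an obvious analogue in higher dimensions, namely the exchange of all particles in a region where the parents have equally many, and \eqref{eq:progress} remains valid for it. We make no claim of global convergence there.

\begin{thebibliography}{CDD15}
\footnotesize
\bibitem[AB23]{AB23} J. M. Altschuler and E. Boix-Adser\`a. Polynomial-time algorithms for multimarginal optimal transport problems with structure. {\it Math. Program.} 199, 2023. arXiv:2008.03006.
\bibitem[BDG12]{BDG12} G. Buttazzo, L. De Pascale and P. Gori-Giorgi. Optimal-transport formulation of electronic density-functional theory. {\it Phys. Rev. A} 85:062502, 2012.
\bibitem[CDD15]{CDD15} M. Colombo, L. De Pascale and S. Di Marino. Multimarginal optimal transport maps for one-dimensional repulsive costs. {\it Canad. J. Math.} 67:350--368, 2015.
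\bibitem[CFK13]{CFK13} C. Cotar, G. Friesecke and C. Kl\"uppelberg. Density functional theory and optimal transportation with Coulomb cost. {\it Comm. Pure Appl. Math.} 66:548--599, 2013.
\bibitem[FP23]{FP23} G. Friesecke and M. Penka. The GenCol algorithm for high-dimensional optimal transport: general formulation and application to barycenters and Wasserstein splines. {\it SIAM J. Math. Data Sci.} 5, 2023. arXiv:2209.09081.
\bibitem[FP25]{FP25} G. Friesecke and M. Penka. Convergence proof for the GenCol algorithm in the case of two-marginal optimal transport. {\it Math. Comp.} 94(351), 2025. doi:10.1090/mcom/3968.
\bibitem[FSV22]{FSV22} G. Friesecke, A. S. Schulz and D. V\"ogler. Genetic column generation: fast computation of high-dimensional multimarginal optimal transport problems. {\it SIAM J. Sci. Comput.} 44, 2022. arXiv:2103.12624.
\bibitem[FV18]{FV18} G. Friesecke and D. V\"ogler. Breaking the curse of dimension in multi-marginal Kantorovich optimal transport on finite state spaces. {\it SIAM J. Math. Anal.} 50:3996--4019, 2018.
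\bibitem[FW05]{FW05} S. Fischer and I. Wegener. The one-dimensional Ising model: mutation versus recombination. {\it Theoret. Comput. Sci.} 344:208--225, 2005.
\bibitem[HS02]{HS02} C. Hainzl and R. Seiringer. General decomposition of radial functions on $\R^n$ and applications to $N$-body quantum systems. {\it Lett. Math. Phys.} 61:75--84, 2002.
\bibitem[Hu78]{Hu78} J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. {\it Phys. Rev. B} 17:494--505, 1978.
\bibitem[Se99]{Se99} M. Seidl. Strong-interaction limit of density-functional theory. {\it Phys. Rev. A} 60:4387--4395, 1999.
\bibitem[St96]{St96} B. Sturmfels. {\it Gr\"obner Bases and Convex Polytopes}. American Mathematical Society, 1996.
\bibitem[Su05]{Su05} D. Sudholt. Crossover is provably essential for the Ising model on trees. In {\it Proceedings of GECCO 2005}, 1161--1167.
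\end{thebibliography}

\end{document}
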